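# How Far Can Interaction Width Grow Before Relevance Becomes Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding whether a fact belongs to a minimal support of an ontology-mediated query (OMQ) $Q$, given by a conjunctive query and a DL-Lite$_\mathcal R$ ontology that are both part of the input. Bienvenu, Figueira and Lafourcade showed that this *relevance problem* is tractable when the treewidth of the query and the interaction width $k$ of $Q$ are bounded by constants. We determine how far the second restriction can be relaxed, assuming $\mathsf{FPT}\neq\mathsf{W[1]}$.

The answer depends on the largest $K_{2,t}$ minor of the query. For each fixed $t\ge1$, on queries with no $K_{2,t+1}$ minor, the optimal running time is $2^{\Theta(k^{t+1})}$ times a polynomial. Polynomial time therefore extends to interaction width of order $(\log|Q|)^{1/(t+1)}$ and no further. For acyclic queries this threshold is $\sqrt{\log|Q|}$. For any fixed treewidth bound of at least two, the optimal dependence on $k$ is doubly exponential and the threshold is of order $\log\log|Q|$. Query evaluation is at most singly exponential in $k$ in all these cases. Finally, with no bound on the interaction width, relevance is $\Sigma^p_2$-complete already for acyclic queries.

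## 1 Introduction

A common way to explain why a query holds is to point to a *minimal support*, i.e. an inclusion-minimal set of facts that entails it. A fact is *relevant* if it occurs in such a set. In ontology-mediated query answering, relevance has been studied as an explanation task (Ceylan et al. 2019; 2020), and minimal supports also underlie responsibility measures for facts (Bienvenu, Figueira, and Lafourcade 2025).

Our starting point is the recent work of Bienvenu, Figueira, and Lafourcade (2026), henceforth BFL. For conjunctive queries (CQs) mediated by DL-Lite$_\mathcal R$ ontologies, they define the *interaction width* $k$. Roughly, it is the number of query atoms that compete for a single fact. They prove that relevance is in $\mathsf{LogCFL}$ when $k$ and the treewidth are both bounded, and $\mathsf{NP}$-hard for path queries when $k$ is unrestricted. Their procedure enumerates sets of up to $k$ facts, so the degree of its running time grows with $k$. They ask whether bounded width is necessary for tractability, and they propose studying the parameterized complexity of relevance.

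Parameterized lower bounds are known for OMQ *evaluation*. For tree-shaped queries in OWL 2 QL, it is $\mathsf{W[2]}$-hard in the ontology depth and $\mathsf{W[1]}$-hard in the number of leaves (Bienvenu et al. 2017). For much more expressive ontologies, doubly exponential lower bounds were derived from the Exponential Time Hypothesis (ETH) by Lutz, Sabellek, and Schulze (2022). To our knowledge, no tight bounds are known for relevance between constant and unrestricted interaction width. This paper provides them.

**Contributions** Our main contribution is an infinite hierarchy of lower bounds with matching algorithms, summarized in Table 1 (Theorems 3.1 and 3.2). All the hard queries have treewidth at most two. They consist of $t$ parallel paths and a tail, and each extra path raises the exponent of $k$ by one. When $t$ is unbounded, relevance becomes doubly exponential in $k$, while evaluation stays at most singly exponential. The lower bounds hold even if $k$ counts *all* atoms of the query. The algorithms allow arbitrarily many non-interacting atoms.

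| Query graph | Evaluation | Relevance | Threshold on $k$ for polynomial-time relevance |
|---|---|---|---|
| path, or acyclic | $2^{O(k)}$ | $2^{\Theta(k^2)}$ | $\Theta(\sqrt{\log\lvert Q\rvert})$ |
| outerplanar | $2^{O(k)}$ | $2^{\Theta(k^3)}$ | $\Theta((\log\lvert Q\rvert)^{1/3})$ |
| no $K_{2,t+1}$ minor | $2^{O(k)}$ | $2^{\Theta(k^{t+1})}$ | $\Theta((\log\lvert Q\rvert)^{1/(t+1)})$ |
| treewidth $\le w$, $w\ge2$ | $2^{O(k)}$ | $2^{2^{\Theta(k)}}$ | $\Theta(\log\log\lvert Q\rvert)$ |

*Table 1: Dependence on the interaction width $k$, up to polynomial factors, for fixed $t$ and $w$. Lower bounds assume $\mathsf{FPT}\ne\mathsf{W[1]}$ and are meant as in Theorems 3.1 and 3.2.*

As a second contribution, we close the remaining gap in BFL's complexity table. For bounded treewidth and unrestricted interaction width, they place relevance between $\mathsf{NP}$ and $\Sigma_2^p$. We show that it is $\Sigma^p_2$-complete, already for acyclic queries (Theorem 6.1). We also show that interaction width cannot be relaxed by counting variables instead of atoms, since relevance is $\mathsf{NP}$-hard with two variables (Proposition 6.2).

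We do not use ETH, whose refutation has recently been reported (see Molter 2026). Instead we encode cliques with logarithmically many bits. This route to running-time bounds goes back to Cai and Juedes (2003) and is developed by Molter (2026). Our algorithms use BFL's separation of interacting atoms from the others, tree witnesses (Kikot, Kontchakov, and Zakharyaschev 2012), and colour coding (Alon, Yuster, and Zwick 1995), which Papadimitriou and Yannakakis (1999) applied to CQs with inequalities. The main new ingredients are the construction in Lemma 4.1 and the exchange argument in Lemma 5.5.

**Organization** Section 2 fixes notation. Section 3 states the main theorems and treats evaluation. We prove the lower bounds in Section 4 and the upper bounds in Section 5. Section 6 deals with unrestricted interaction width, and Section 7 discusses what remains open.

## 2 Preliminaries

**Complexity** We write $[n]=\{1,\dots,n\}$, take logarithms in base 2, and let $N$ denote the size of the whole input. The assumption $\mathsf{FPT}\ne\mathsf{W[1]}$ says that the existence of a $\kappa$-clique in an $n$-vertex graph cannot be decided in time $F(\kappa)n^{O(1)}$ for any computable $F$. Little-o is *effective*, as usual in this setting (Flum and Grohe 2006): $h(k)=o(\varphi(k))$ means that there is a computable $T$ with $h(k)\le\varphi(k)/j$ whenever $k\ge T(j)$. Membership of the input in the query class under discussion is treated as a promise.

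**Conjunctive Queries** A CQ $q$ is a finite set of unary and binary atoms over *terms* (variables and constants), with all variables existentially quantified. Its *graph* $G(q)$ has the terms as vertices and joins distinct terms that share an atom. Acyclicity, treewidth and minors of $q$ refer to $G(q)$.

For a set $X$ of vertices, $\partial X$ is the set of its neighbours outside $X$, and $\overline X=X\cup\partial X$. We write $q[X]$ for the set of atoms having at least one term in $X$. A *connected set* is nonempty and induces a connected subgraph. The *components* of a set are those of the subgraph it induces.

**Ontology-Mediated Queries** A *role* is a role name $R$ or its inverse $R^-$. A *basic concept* is a concept name or $\exists P$ for a role $P$. A DL-Lite$_\mathcal R$ TBox $\mathcal T$ consists of positive inclusions $B\sqsubseteq B'$, $P\sqsubseteq P'$ and negative inclusions $B\sqsubseteq\neg B'$, $P\sqsubseteq\neg P'$ between basic concepts or roles (Calvanese et al. 2007). An *ABox* is a finite set of facts. An *OMQ* is a pair $Q=(\mathcal T,q)$, and $|Q|$ is its total size. We write $S\models Q$ if $q$ holds in every model of $(S,\mathcal T)$.

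The *relevance problem* takes as input $Q$, an ABox $\mathcal A$ consistent with $\mathcal T$, and $f\in\mathcal A$. It asks whether $f$ lies in an inclusion-minimal $S\subseteq\mathcal A$ with $S\models Q$. By monotonicity,

$$f\text{ is relevant}\iff \text{some } S\subseteq\mathcal A\setminus\{f\}\text{ has } S\not\models Q\text{ and }S\cup\{f\}\models Q.\tag{1}$$

**Canonical Model** We view the canonical model $\mathcal I_S$ of an ABox $S$ as a set of atoms, built using the positive inclusions of $\mathcal T$. Its elements are the constants of $S$ and the *anonymous* words $aP_1\cdots P_n$, $n\geq1$, such that $\exists P_1(a)$ and all $\exists P_i^-\sqsubseteq\exists P_{i+1}$ are entailed and $P_{i+1}\ne P_i^-$. It contains:

- the entailed facts over constants, called *named atoms*;
- for each element $wP$, the atoms $A(wP)$, $R(w,wP)$ and $R(wP,w)$ for which, respectively, $\exists P^-\sqsubseteq A$, $P\sqsubseteq R$ and $P\sqsubseteq R^-$ are entailed.

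The *tree of $aP$* consists of the atoms having an argument with prefix $aP$. It meets the rest of $\mathcal I_S$ only in $a$. A *match of $q$ in $S$* is a homomorphism $q\to\mathcal I_S$ that fixes constants. We write $\mathcal I_g$ for $\mathcal I_{\{g\}}$ and use three standard properties.

- **(M1)** If $S$ is consistent with $\mathcal T$, then $S\models Q$ iff $q$ has a match in $S$.
- **(M2)** $\mathcal I_S=\bigcup_{g\in S}\mathcal I_g$, and the tree of $aP$ is the same in every canonical model that contains $aP$.
- **(M3)** Every map $\chi$ on constants induces a homomorphism $\mathcal I_S\to\mathcal I_{\chi(S)}$.

**Interaction Width** We recall BFL's definition, with $g$ ranging over all facts consistent with $\mathcal T$. Say that $g$ *entails* an atom $\alpha$ if $\alpha$ has a match in $\{g\}$. An atom $\alpha\in q$ is *interacting* if

- some $g$ entails both $\alpha$ and another atom of $q$, or
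- for some $g$, there are two matches of $\alpha$ in $\{g\}$ that differ on a variable which one of them sends to a constant.

The other atoms are *free*. The *interaction width* of $Q$ is its number of interacting atoms.

## 3 Relevance Parameterized by Interaction Width

A *tailed $t$-theta* consists of $t$ internally disjoint paths of length at least two between two vertices, with one more path hanging from one of these two vertices. It has treewidth at most two. It has no $K_{2,t+1}$ minor, since its cycle rank is $t-1$ and that of $K_{2,t+1}$ is $t$. For $t=1$ it is a path, and for $t=2$ it is outerplanar.

In the following statements, $k$ is the interaction width.

**Theorem 3.1.** *Fix $t\ge1$, and consider relevance for OMQs whose query has no $K_{2,t+1}$ minor.*

*(a) It is decidable in time $2^{O(k^{t+1})}N^{O(1)}$, hence in polynomial time when $k=O((\log|Q|)^{1/(t+1)})$.*

*(b) Unless $\mathsf{FPT}=\mathsf{W[1]}$, it is not decidable in time $2^{o(k^{t+1})}N^{O(1)}$. Under the same assumption, for every computable, nondecreasing, unbounded $\iota:\mathbb N\to\mathbb N$, it is not decidable in polynomial time on the OMQs with $k\le\iota(|Q|)\,(\log|Q|)^{1/(t+1)}$.*

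*Part (b) holds even for constant-free queries whose graph is a tailed $t$-theta, and even if $k$ denotes the number of atoms.*

**Theorem 3.2.** *Fix $w\ge2$, and consider relevance for OMQs whose query has treewidth at most $w$.*

*(a) It is decidable in time $2^{O(k2^k)}N^{O(1)}$, hence in polynomial time when $k\le(1-\varepsilon)\log\log|Q|$ for a fixed $\varepsilon>0$.*

*(b) Unless $\mathsf{FPT}=\mathsf{W[1]}$, it is not decidable in time $2^{2^{k/4}}N^{O(1)}$, nor in polynomial time on the OMQs with $k\le4\log\log|Q|$.*

*Part (b) holds even for constant-free queries whose graph is a tailed $t$-theta for some $t$, and even if $k$ denotes the number of atoms.*

Forests exclude $K_{2,2}$ as a minor and outerplanar graphs exclude $K_{2,3}$, which gives the first two rows of Table 1.

We end this section with the bound for evaluation, which will also serve as a subroutine. Let $X$ be a connected set of variables of $q$. A fact $g$ *realizes $X$ at* a constant $a$ if some map sends $\partial X$ to $a$, sends $X$ to anonymous elements starting with $a$, and sends every atom of $q[X]$ into $\mathcal I_g$. This is a form of tree witness.

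**Lemma 3.3.** *(a) Whether $g$ realizes $X$ at $a$ is decidable in time $2^{O(|X|)}N^{O(1)}$.*

*(b) Let $W$ be a set of variables, and let $h$ map the other terms to constants of $S$, fixing constants. Then $h$ extends to a match in $S$ sending $W$ to anonymous elements iff $h$ sends every atom outside $q[W]$ into $\mathcal I_S$, and each component $X$ of $W$ is realized by a fact of $S$ at some $a$ with $h(\partial X)\subseteq\{a\}$.*

*Proof.* (a) Say that a connected set $Y\subseteq X$ *fits below* a role $P$ if $q[Y]$ maps homomorphically with $\partial Y$ sent to an element $w$ and $Y$ sent to elements with prefix $wP$. This does not depend on $w$. Considering the set $Z$ of variables sent to $wP$, we see that $Y$ fits below $P$ iff there is a possibly empty $Z\subseteq Y$ such that:

- $Z$ contains all variables of $Y$ adjacent to $\partial Y$;
- the atoms of $q[Y]$ over $Z\cup\partial Y$ hold when $Z\mapsto wP$ and $\partial Y\mapsto w$;
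- each component of $Y\setminus Z$ fits below a role that can follow $P$ in an anonymous word.

By induction on the depth of the map, fitting is the least relation closed under this rule. It can thus be computed in time $2^{O(|X|)}N^{O(1)}$. Finally, $g$ realizes $X$ at $a$ iff $X$ fits below some $P$ such that $aP$ is an element of $\mathcal I_g$.

(b) Such a match sends each component $X$ of $W$ into the tree of a single $aP$, and hence sends $\partial X$ to $a$. By (M2), this tree lies in $\mathcal I_g$ for some $g\in S$. Conversely, the realizing maps agree with $h$ on the sets $\partial X$, so they combine with $h$ into a match. ∎

Up to renaming constants outside $q$, only polynomially many facts matter in the definition of interaction. Applying Lemma 3.3 to single atoms therefore identifies the interacting atoms in polynomial time. Also, if a match sends a variable to an anonymous element, then by (M2) one fact entails all atoms containing that variable. As observed by BFL, it follows that

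$$\text{a variable in a free atom and in another atom is always matched to a constant.}\tag{2}$$

**Proposition 3.4.** *For queries of bounded treewidth, $\mathcal A\models Q$ is decidable in time $2^{O(k)}N^{O(1)}$.*

*Proof.* Call a variable *private* if it occurs in just one atom and that atom is free. By (2), a non-private variable sent to an anonymous element occurs only in interacting atoms. There are at most $2k$ variables that occur only in interacting atoms, and we try each subset $W$ of them.

For each $W$, we build a constraint network over the constants of $\mathcal A$. Its nodes are the non-private terms outside $W$, and one node $z_X$ for each component $X$ of $W$. The constraints are as follows.

- Each constant takes itself as value.
- The values of the non-private terms of a free atom extend to a match of that atom.
- Each interacting atom outside $q[W]$ is sent to a named atom.
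- Some fact realizes $X$ at the value of $z_X$, and every term of $\partial X$ takes that value.

By Lemma 3.3, these constraints are computable within the time bound, and $q$ has a match iff one of the networks has a solution. The graph of each network is a minor of $G(q)$, so it has bounded treewidth. Such networks are solvable in polynomial time (Freuder 1990). ∎

## 4 Lower Bounds

### 4.1 Comparing Many Literals with Few Atoms

A graph made of $t$ parallel paths of length $2d$ has only $2dt$ edges, but there are $d^t$ ways to cut each path at an odd position. We let each such cut stand for a Boolean variable. Its positive literal supplies the part of the query to the left of the cut, and its negative literal supplies the part to the right. The query then has a match avoiding $f$ exactly when the chosen facts contradict each other. Using $s$ different constants multiplies the number of available variables by $s$.

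**Lemma 4.1.** *Let $s,t\ge1$ and $d\ge2$. Let $\Phi=\varphi_1\wedge\dots\wedge\varphi_r$ be a conjunction of DNF formulas with at most $s\,d^t$ variables in total. In time polynomial in $|\Phi|+s\,d^t$, one can construct $Q=(\mathcal T,q)$, $\mathcal A$ and $f$ such that:*

- *$f$ is relevant iff $\Phi$ is satisfiable;*
- *$q$ is constant-free and has $2dt+r(s+2)$ atoms, and $G(q)$ is a tailed $t$-theta.*

*Proof.* Name the variables of $\Phi$ as $v_{j,\mathbf u}$, with $j\in[s]$ and $\mathbf u=(u_1,\dots,u_t)\in[d]^t$.

**The query.** It has $t$ *strands*, given by the atoms

$$E_{i,\ell}(y_{i,\ell-1},y_{i,\ell})\qquad(i\in[t],\ \ell\in[2d]),$$

where $y_{i,0}=z_0$ and $y_{i,2d}=y$ for all $i$. Its tail consists of the atoms

$$V(z_{e-1},x_e),\quad V(z_e,x_e),\quad M_{e,j}(z_e)\qquad(e\in[r],\ j\in[s]).$$

The size and shape are as claimed.

**The gadgets.** For all $\mathbf u\in[d]^t$ and $i\in[t]$, the TBox contains

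$$\begin{array}{llll}
L_{\mathbf u}\sqsubseteq\exists P_{\mathbf u}, & \exists P_{\mathbf u}^-\sqsubseteq\exists P'_{\mathbf u}, & P_{\mathbf u}\sqsubseteq E_{i,2u_i-1}^-, & P_{\mathbf u}\sqsubseteq V^-,\\[2pt]
R_{\mathbf u}\sqsubseteq\exists O_{\mathbf u}, & \exists O_{\mathbf u}^-\sqsubseteq\exists O'_{\mathbf u}, & O_{\mathbf u}\sqsubseteq E_{i,2u_i}.
\end{array}$$

Let $\tilde E_{i,\ell}$ be $E_{i,\ell}$ for odd $\ell$, and $E^-_{i,\ell}$ for even $\ell$. We also include

$$P'_{\mathbf u}\sqsubseteq\tilde E_{i,\ell}\quad(\ell<2u_i-1),\qquad\qquad O'_{\mathbf u}\sqsubseteq\tilde E_{i,\ell}\quad(\ell>2u_i).$$

Thus $L_{\mathbf u}(c)$ generates a *left $\mathbf u$-gadget at $c$*. It has an upper element $w$ and a lower element $w'$, the atoms $P_{\mathbf u}(c,w)$ and $P'_{\mathbf u}(w,w')$, and their consequences under the role inclusions. In this gadget, the first $2u_i-1$ atoms of strand $i$ can follow the walk $w,w',w,\dots,w,c$.

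Likewise, $R_{\mathbf u}(c)$ generates a *right $\mathbf u$-gadget at $c$*, with its own elements $w,w'$ and the atoms $O_{\mathbf u}(c,w)$ and $O'_{\mathbf u}(w,w')$. In it, the remaining atoms of strand $i$ can follow the walk $c,w,w',\dots,w$.

**The facts.** For each $e\in[r]$, each disjunct $\tau$ of $\varphi_e$ and each $j\in[s]$, the ABox contains the fact

$$g_{e,\tau,j}=K_{e,\tau,j}(o_{e,\tau},c_j).$$

For $K=K_{e,\tau,j}$ we add the axioms $K\sqsubseteq V$ and $\exists K\sqsubseteq M_{e,j}$, together with

$$\exists K^-\sqsubseteq L_{\mathbf u}\ \text{ if }v_{j,\mathbf u}\text{ is a literal of }\tau,\qquad \exists K^-\sqsubseteq R_{\mathbf u}\ \text{ if }\neg v_{j,\mathbf u}\text{ is a literal of }\tau.$$

The last fact is $f=F(c_1)$, with the axioms $F\sqsubseteq L_{(1,\dots,1)}$ and $F\sqsubseteq R_{(1,\dots,1)}$. There are no negative inclusions, so $\mathcal A$ is consistent with $\mathcal T$.

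**Claim.** *A set $S\subseteq\mathcal A$ satisfies $S\models Q$ iff both of the following hold:*

1. *for each $e$, some disjunct $\tau_e$ of $\varphi_e$ has $g_{e,\tau_e,j}\in S$ for all $j$;*
2. *$(S,\mathcal T)$ entails both $L_{\mathbf u}(c_j)$ and $R_{\mathbf u}(c_j)$, for some $j$ and $\mathbf u$.*

Let $\mathcal J$ consist of the entailed facts over constants, together with a fresh gadget for each entailed $L_{\mathbf u}(c_j)$ and each entailed $R_{\mathbf u}(c_j)$. This is a model of $(S,\mathcal T)$ that maps homomorphically into every model. Hence $S\models Q$ iff $q$ maps into $\mathcal J$.

Suppose 1 and 2 hold. Send every $y_{i,2u_i-1}$ and every $x_e$ to $c_j$. Send the rest of the strands into the two $\mathbf u$-gadgets at $c_j$, and send $z_e$ to $o_{e,\tau_e}$ for $e\ge1$. This is a homomorphism.

Conversely, let $h:q\to\mathcal J$ be a homomorphism. The atoms $M_{e,j}(z_e)$ give condition 1. An $E_{1,1}$-edge can only start at the upper element of a left gadget. So $h(z_0)$ is the upper element of a left $\mathbf u$-gadget at some $c_j$.

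A gadget has at most one edge with each name $E_{i,\ell}$, and its two fresh elements have no edges outside it. The image of strand $i$ is therefore forced up to $h(y_{i,2u_i-1})=c_j$. The next atom needs an $E_{i,2u_i}$-edge leaving $c_j$. Such an edge enters a right $\mathbf u'$-gadget at $c_j$ with $u'_i=u_i$. The rest of the strand is again forced, and it ends at the upper element of that gadget.

All strands end at $h(y)$, so they all enter the same right gadget. Hence $\mathbf u'=\mathbf u$, which gives condition 2 and proves the claim.

Adding $f$ makes condition 2 true and does not affect condition 1. By (1), $f$ is relevant iff some $S\not\ni f$ satisfies 1 but not 2. We may take such an $S$ to contain only the facts $g_{e,\tau_e,j}$. For this $S$, condition 2 says that the disjuncts $\tau_1,\dots,\tau_r$ together contain two complementary literals. Thus $f$ is relevant iff $\Phi$ is satisfiable. ∎

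### 4.2 Reduction from Clique

Take a graph with $n\ge4$ vertices and a clique size $\kappa\ge2$. Use $\kappa$ groups of $\lceil\log n\rceil$ Boolean variables, each group naming one vertex. For every pair of groups, write a DNF that lists the ordered pairs of adjacent vertices. The conjunction $\Phi$ of these DNFs is satisfiable iff the graph has a $\kappa$-clique. It has $r=\binom\kappa2$ conjuncts and $m\le2\kappa\log n$ variables.

Below we use only upper bounds on $k$, so $k$ may denote either the interaction width or the number of atoms. By adding axioms over unused names, we also ensure $|Q|\ge n$.

*Proof of Theorem 3.1(b).* Apply Lemma 4.1 with $s=d=\lceil m^{1/(t+1)}\rceil$. Then $k\le(2t+\kappa^2)d$, so

$$k^{t+1}\le\gamma(\kappa)\log n,\qquad\text{where }\gamma(\kappa)=2\kappa(4t+2\kappa^2)^{t+1}.$$

Suppose relevance is decidable in time $2^{h(k)}N^{O(1)}$, where $h(k)=o(k^{t+1})$ is witnessed by the computable function $T$. If $k\ge T(\gamma(\kappa))$, then $2^{h(k)}\le n$. Otherwise $2^{h(k)}$ is bounded by a computable function of $\kappa$, because $h(k)\le k^{t+1}+O(1)$. So Clique is in $\mathsf{FPT}$.

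For the second assertion, suppose there is a polynomial-time algorithm for the stated class. If $\iota(n)\ge\gamma(\kappa)$, then $k\le\iota(|Q|)(\log|Q|)^{1/(t+1)}$, so the algorithm applies. Otherwise $n$ is bounded by a computable function of $\kappa$, and we solve Clique by brute force. Again Clique is in $\mathsf{FPT}$. ∎

*Proof of Theorem 3.2(b).* Apply Lemma 4.1 with $s=1$, $d=3$ and $t=\lceil\log_3m\rceil$. Since $6/\log3<3.8$, we get

$$k\le6t+3r\le3.8\log\log n+\gamma'(\kappa)$$

for a computable $\gamma'(\kappa)=O(\kappa^2)$. If $\log\log n<5\gamma'(\kappa)$, we use brute force. Otherwise $k\le4\log\log n\le4\log\log|Q|$ and $2^{2^{k/4}}\le n$. Either of the two excluded algorithms would then decide the instance in polynomial time. ∎

## 5 Matching Upper Bounds

We now show that the construction above is optimal. The quantity that controls the running time is the number of ways in which a connected part of the query can be cut off.

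**Definition 5.1.** A *block* of a graph $G$ is a component of $G-\overline Y$, where $Y$ is empty or connected.

Apart from the components of $G$, these are the full components of minimal separators, familiar from algorithms for treewidth (Bouchitté and Todinca 2001). Note that a component $X$ of $G-\overline Y$ satisfies $\partial X\subseteq\partial Y$.

**Theorem 5.2.** *For queries of bounded treewidth, relevance is decidable in time $2^{O(k(k+b))}N^{O(1)}$, where $b$ is the number of blocks in the graph of the interacting atoms.*

### 5.1 Counting Blocks

**Lemma 5.3.** *The graph of a CQ with $k$ atoms has at most $2^k+2k$ blocks. If it has no $K_{2,t+1}$ minor, it has at most $k+(2k+1)^t$ blocks.*

*Proof.* A block is a single vertex or is determined by the edges inside it. This gives the first bound.

At most $k$ blocks have empty boundary. Any other block $X$ is a component of $G-\overline Y$ for a connected $Y$. Contracting $X$ and $Y$ exhibits a $K_{2,|\partial X|}$ minor, so $|\partial X|\le t$. Choose one edge into $X$ from each vertex of $\partial X$. These at most $t$ oriented edges determine $\partial X$ and a vertex of $X$, and hence determine $X$. ∎

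Graphs that exclude a fixed planar minor have bounded treewidth (Robertson and Seymour 1986), and $K_{2,t+1}$ is planar. Theorem 5.2 and Lemma 5.3 thus imply Theorems 3.1(a) and 3.2(a). It remains to prove Theorem 5.2.

### 5.2 Covering the Small Sets Without a Match

The difficulty in (1) is the negative condition $S\not\models Q$. We deal with it by covering all small sets that have no match with a few sets that still have no match.

**Lemma 5.4.** *Let $p$ be a constant-free CQ with at most $k$ atoms whose graph has $b$ blocks. Given a TBox and an ABox $\mathcal B$, one can compute in time $2^{O(k(k+b))}N^{O(1)}$ a family $\mathcal C$ of subsets of $\mathcal B$ such that:*

1. *$p$ has no match in any $C\in\mathcal C$;*
2. *every $S\subseteq\mathcal B$ with $|S|\le k$ in which $p$ has no match is contained in some $C\in\mathcal C$.*

Let $G=G(p)$. For now, consider ABoxes over a fixed finite set $U$ of constants. The *profile* of such an ABox $S$ is the pair $(D,H)$ defined as follows.

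- $D$ is the set of named atoms of $\mathcal I_S$ whose relation name occurs in $p$.
- $H$ is the set of pairs $(X,a)$, with $X$ a block and $a\in U$, for which some homomorphism $p[X]\to\mathcal I_S$ sends all of $\partial X$ to $a$.

Say that a block $X$ *encloses* a connected set $Y$ if $Y\subseteq X$ and $\partial X\subseteq\partial Y$. In that case, each component $W$ of $X\setminus\overline Y$ has $\partial W\subseteq\partial Y$. So $W$ is a component of $G-\overline Y$, and hence a block. Moreover,

$$\text{each atom of }p[X]\text{ is in }p[Y]\text{, is in some such }p[W]\text{, or has all its variables in }\partial Y.\tag{3}$$

A fact $g$ over $U$ is *compatible* with a pair $(D,H)$ if it meets two conditions.

**(C1)** Every named atom of $\mathcal I_g$ whose relation name occurs in $p$ is in $D$.

**(C2)** We have $(X,a)\in H$ whenever $g$ realizes a connected set $Y$ at $a$, the block $X$ encloses $Y$, and

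- (i) each atom of $p[X]$ with all its variables in $\partial Y$ lies in $D$ once these are replaced by $a$, and
- (ii) $(W,a)\in H$ for each component $W$ of $X\setminus\overline Y$.

Every $g\in S$ is compatible with the profile of $S$. Indeed, (C1) is immediate. In (C2), all the maps involved agree with $\partial Y\mapsto a$, so by (3) they combine into a homomorphism $p[X]\to\mathcal I_S$ sending $\partial X$ to $a$.

A profile does not record which connected sets are realized, and even a tree can have exponentially many connected sets. The next lemma shows that recording blocks is enough.

**Lemma 5.5.** *Let $S\subseteq C$ be ABoxes over $U$, and suppose that every fact of $C$ is compatible with the profile of $S$. If $p$ has a match in $C$, then it has a match in $S$.*

*Proof.* Call an anonymous element of $\mathcal I_C$ *foreign* if it is not an element of $\mathcal I_S$. By (M2), either all or none of the anonymous elements in the tree of a given $aP$ are foreign. Together with (C1), this gives:

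$$\text{an atom of }\mathcal I_C\text{ with a relation name from }p\text{ and no foreign argument is in }\mathcal I_S.\tag{4}$$

Take a match $h$ in $C$ that sends as few variables as possible to foreign elements. If there are none, we are done by (4). Otherwise let $\mathcal Y$ be the set of components formed by these variables. Distinct members of $\mathcal Y$ are disjoint and non-adjacent.

Choose $Y\in\mathcal Y$ and a block $X$ enclosing $Y$ so that $|X|$ is minimum over all such pairs. A pair exists, because each $Y\in\mathcal Y$ is enclosed by its component in $G$.

*The block $X$ meets no other member of $\mathcal Y$.* Suppose it meets $Y'\in\mathcal Y\setminus\{Y\}$. Let $Z$ be the component of $G-\overline{Y'}$ that contains $Y$. Then $Y'$ avoids $\overline Z$, so it lies in a component $X'$ of $G-\overline Z$. This $X'$ is a block, and $\partial X'\subseteq\partial Z\subseteq\partial Y'$. Thus $X'$ encloses $Y'$. Furthermore, $X'$ is connected, meets $X$, and avoids

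$$\overline Z\ \supseteq\ \overline Y\ \supseteq\ Y\cup\partial X.$$

Hence $X'\subseteq X\setminus Y$, contradicting the minimality of $|X|$.

*The match can be rerouted on $X$.* The match $h$ sends $Y$ into the tree of a single foreign element $aP$. The variables in $\partial Y$ have non-foreign images, so they are all sent to $a$. By (M2), some $g\in C$ realizes $Y$ at $a$.

No variable of $\overline X\setminus Y$ has a foreign image. By (4), $h$ therefore witnesses (i) and (ii). Now (C2) gives a homomorphism $h':p[X]\to\mathcal I_S$ that sends $\partial X$ to $a$, as $h$ does. Replacing $h$ by $h'$ on $X$ yields a match in $C$ with fewer variables sent to foreign elements, a contradiction. ∎

*Proof of Lemma 5.4.* Let $U$ be a set of $2k$ constants. In time $2^{O(k)}N^{O(1)}$, one can compute a family of maps $\chi$ from the constants of $\mathcal B$ to $U$ such that every set of at most $2k$ constants is mapped injectively by one of them (Alon, Yuster, and Zwick 1995).

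We next enumerate pairs $(D,H)$ that include the profiles of all ABoxes over $U$ with at most $k$ facts.

- By (M2), $D$ is a union of at most $k$ sets, each using at most two constants. Over two constants there are at most $4k$ atoms with relation names from $p$. This leaves at most $(4k^2\,2^{4k})^k=2^{O(k^2)}$ candidates.
- There are $2^{2kb}$ candidates for $H$.

For each $\chi$ and each candidate pair, form the set

$$C=\{g\in\mathcal B:\chi(g)\text{ is compatible with }(D,H)\},$$

and put it in $\mathcal C$ if $p$ has no match in $\chi(C)$.

Since $p$ has at most $2k$ variables, compatibility can be tested in time $2^{O(k)}N^{O(1)}$ by Lemma 3.3(a). The existence of a match in $\chi(C)$ is tested by trying the at most $(2k+1)^{2k}$ pairs $(W,h)$ in Lemma 3.3(b). The total time is as claimed.

Property 1 follows from (M3). For property 2, choose $\chi$ injective on the constants of $S$, and let $(D,H)$ be the profile of $\chi(S)$. The resulting set $C$ contains $S$. As $\chi(S)$ is isomorphic to $S$, the query $p$ has no match in $\chi(S)$. By Lemma 5.5 it has none in $\chi(C)$, so $C\in\mathcal C$. ∎

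### 5.3 From Relevance to Evaluation

*Proof of Theorem 5.2.* We use the same case distinction as BFL. If $f$ entails no atom of $q$, it is irrelevant by (M2).

**Case 1: $f$ entails a free atom $\alpha$.** Let $\mathcal A'$ consist of $f$ and the facts of $\mathcal A$ that do not entail $\alpha$. We show that $f$ is relevant iff $\mathcal A'\models Q$, which Proposition 3.4 decides.

We have $\mathcal A'\setminus\{f\}\not\models Q$, so the "if" direction follows from (1). Conversely, take a match in a minimal support containing $f$. By minimality, it sends some atom into $\mathcal I_f$. That atom is $\alpha$, since $f$ entails no other atom. Every other atom is sent into $\mathcal I_g$ for a fact $g$ that entails it, and such a $g$ does not entail $\alpha$. So this is a match in $\mathcal A'$.

**Case 2: $f$ entails an interacting atom.** Let $q_I$ and $q_F$ be the sets of interacting and free atoms. Let $\mathcal A_I$ and $\mathcal A_F$ be the sets of facts of $\mathcal A$ that entail an atom of $q_I$ and of $q_F$, respectively. These two sets are disjoint.

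Let $\Pi$ be the set of terms of $q_I$ that are constants or also occur in $q_F$. For each $u\in\Pi$, take a fresh concept name $\mathit{Pin}_u$. Define

$$\begin{aligned}
q'&=q\cup\{\mathit{Pin}_u(u):u\in\Pi\},\\
p&=q_I\cup\{\mathit{Pin}_u(u):u\in\Pi\},\quad\text{with constants regarded as variables},\\
\mathcal B&=(\mathcal A_I\setminus\{f\})\cup\{\mathit{Pin}_u(c):u\in\Pi,\ c\text{ a constant of }\mathcal A\}.
\end{aligned}$$

The query $p$ has at most $3k$ atoms and the same graph as $q_I$. Apply Lemma 5.4 to $p$ and $\mathcal B$, with $3k$ in place of $k$, to obtain $\mathcal C$. We claim that

$$f\text{ is relevant}\iff q'\text{ has a match in }C\cup\{f\}\cup\mathcal A_F\text{ for some }C\in\mathcal C.$$

The OMQ $(\mathcal T,q')$ has the same graph and interaction width as $Q$. The theorem therefore follows from the claim and Proposition 3.4.

($\Rightarrow$) Let $h$ be a match of $q$ in a minimal support $M\ni f$. By (2), $h$ sends $\Pi$ to constants. For each $\beta\in q_I$, choose $g_\beta\in M$ with $h(\beta)\in\mathcal I_{g_\beta}$. Put

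$$S=(\{g_\beta:\beta\in q_I\}\setminus\{f\})\cup\{\mathit{Pin}_u(h(u)):u\in\Pi\}.$$

Then $S\subseteq\mathcal B$ and $|S|\le3k$.

A match of $p$ in $S$ would agree with $h$ on $\Pi$ and would send $q_I$ into $\mathcal I_{M\setminus\{f\}}$. The match $h$ sends $q_F$ into $\mathcal I_{M\setminus\{f\}}$, because $f$ entails no free atom. Together they would give a match of $q$ in $M\setminus\{f\}$, contrary to minimality. So $p$ has no match in $S$, and $S\subseteq C$ for some $C\in\mathcal C$. Then $h$ is a match of $q'$ in $C\cup\{f\}\cup\mathcal A_F$.

($\Leftarrow$) Let $h$ be a match of $q'$ in $C\cup\{f\}\cup\mathcal A_F$. For each $u\in\Pi$, the element $h(u)$ is a constant and $\mathit{Pin}_u(h(u))\in C$. For each $\alpha\in q_F$, choose $g_\alpha\in\mathcal A_F$ with $h(\alpha)\in\mathcal I_{g_\alpha}$. Put

$$S=(C\cap\mathcal A)\cup\{g_\alpha:\alpha\in q_F\}.$$

Then $f\notin S$. Since facts of $\mathcal A_F$ entail no interacting atom, $h$ is a match of $q$ in $S\cup\{f\}$.

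Suppose $q$ also had a match $h'$ in $S$. The only fact of $S$ that entails a given $\alpha\in q_F$ is $g_\alpha$, so $h'(\alpha)\in\mathcal I_{g_\alpha}$. As $\alpha$ is free, $h'$ agrees with $h$ on the terms of $\alpha$ that $h$ sends to constants. Hence $h'$ agrees with $h$ on all of $\Pi$. Moreover, $h'$ sends $q_I$ into $\mathcal I_{C\cap\mathcal A}$. So $h'$ gives a match of $p$ in $C$, contradicting Lemma 5.4. Thus $S\not\models Q$, and $f$ is relevant by (1). ∎

## 6 Unrestricted Interaction Width

BFL show that relevance is in $\Sigma_2^p$ for all OMQs considered here. Their $\Sigma^p_2$-hardness result uses queries of unbounded treewidth. We show that acyclic queries suffice. The anonymous tree of truth assignments in the proof is the device used by Kikot, Kontchakov, and Zakharyaschev (2011) for $\mathsf{NP}$-hardness of evaluation.

**Theorem 6.1.** *Relevance is $\Sigma_2^p$-complete for DL-Lite$_\mathcal R$ OMQs with acyclic queries, and hence for every fixed treewidth bound $w\geq1$.*

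*Proof.* It is $\Sigma_2^p$-hard to decide the truth of $\exists x_1\dots x_n\forall y_1\dots y_n\,\neg\psi$, where $\psi$ is a CNF with clauses $\psi_1,\dots,\psi_m$ (Stockmeyer 1976).

The query is a tree with centre $z$ and branches $0,\dots,m$. Branch $j$ has the atoms $E_{j,\ell}(z_{j,\ell},z_{j,\ell-1})$ for $\ell\in[n]$, where $z_{j,n}=z$. We add $V_i(z_{0,0})$ for $i\in[n]$, and $C_j(z_{j,0})$ for $j\in[m]$.

The ABox consists of $f=F(a)$, $B(a)$, and $X_{i,\beta}(a)$ for $i\in[n]$ and $\beta\in\{0,1\}$. For all $i,\ell\in[n]$, $j\in[m]$ and $\beta,\beta'\in\{0,1\}$, the TBox contains:

- $F\sqsubseteq C_j$ and $X_{i,\beta}\sqsubseteq V_i$;
- $X_{i,\beta}\sqsubseteq C_j$ if $x_i=\beta$ satisfies $\psi_j$;
- $B\sqsubseteq\exists P_{1,\beta}$, and $\exists P_{\ell,\beta}^-\sqsubseteq\exists P_{\ell+1,\beta'}$ if $\ell<n$;
- $P_{\ell,\beta}\sqsubseteq E_{0,\ell}^-$ and $P_{\ell,\beta}\sqsubseteq E_{j,\ell}^-$;
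- $\exists P^-_{\ell,\beta}\sqsubseteq\exists D_{j,\ell}$ if $y_\ell=\beta$ satisfies $\psi_j$;
- $D_{j,\ell}\sqsubseteq E_{j,\ell}$ and $\exists D_{j,1}^-\sqsubseteq C_j$, and $\exists D^-_{j,\ell}\sqsubseteq\exists D_{j,\ell-1}$ if $\ell>1$.

The fact $B(a)$ generates a binary tree whose nodes at depth $n$ correspond to the assignments to $y_1,\dots,y_n$. A node at depth $\ell\geq1$ has an $E_{j,\ell}$-edge to its parent for every $j$. If its value for $y_\ell$ satisfies $\psi_j$, it also starts a separate path labelled $E_{j,\ell},\dots,E_{j,1}$ that ends in $C_j$.

Branch $0$ forces $z$ to a node at depth $n$ and $z_{0,0}$ to $a$. From that node, branch $j\ge1$ can be matched iff the node's assignment satisfies a $y$-literal of $\psi_j$ or $C_j(a)$ is entailed.

Consequently, $S\cup\{f\}\models Q$ iff $S$ contains $B(a)$ and some $X_{i,\beta}(a)$ for each $i$. In (1), we may take $S$ to contain exactly one such fact for each $i$, so that it encodes an assignment to $x_1,\dots,x_n$. Then $S\not\models Q$ iff this assignment has no extension satisfying $\psi$. ∎

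The self-join width used by BFL counts variables, whereas interaction width counts atoms. When the signature is not fixed, counting variables is not enough for OMQs.

**Proposition 6.2.** *Relevance is $\mathsf{NP}$-hard for OMQs whose query has two variables, no constants and only unary atoms, even without role inclusions.*

*Proof.* Given a CNF with $m$ clauses, let $q=\{M_1(x),\dots,M_m(x),L(y),R(y)\}$. For each literal $\lambda$ of clause $j$, with variable $v$, take the fact $K_{j,\lambda}(a,c_v)$ and the axiom $\exists K_{j,\lambda}\sqsubseteq M_j$. Add $\exists K_{j,\lambda}^-\sqsubseteq L$ if $\lambda$ is positive, and $\exists K_{j,\lambda}^-\sqsubseteq R$ otherwise. Finally, let $f=F(a)$, with $F\sqsubseteq L$ and $F\sqsubseteq R$. By (1), $f$ is relevant iff one can select a literal from each clause without selecting two complementary literals. ∎

## 7 Conclusion and Discussion

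On queries of bounded treewidth, relevance is fixed-parameter tractable in the interaction width, so a constant bound on this width is not necessary for tractability. Assuming $\mathsf{FPT}\ne\mathsf{W[1]}$, however, the width can grow much less for relevance than for evaluation, and the permitted growth falls as larger $K_{2,t}$ minors are allowed.

**Complexity Dichotomies** BFL doubt that relevance admits a $\mathsf P$ versus $\mathsf{NP}$-hard dichotomy, because of the situation for query evaluation. For OMQs, Theorem 3.1 gives an obstacle that does not come from evaluation. Consider path queries with $k\le\log|Q|$. Evaluation takes polynomial time, but relevance does not unless $\mathsf{FPT}=\mathsf{W[1]}$. Relevance is nevertheless decidable in time $N^{O(\log N)}$, so it is not $\mathsf{NP}$-hard unless all of $\mathsf{NP}$ is solvable in quasi-polynomial time.

**The Doubly Exponential Threshold** Theorem 3.2 places the threshold between $(1-\varepsilon)\log\log|Q|$ and $4\log\log|Q|$. We have not determined the constant. By Theorem 5.2, any better exponential bound on the number of blocks in bounded-treewidth graphs with $k$ edges would narrow the gap.

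**Other Ontology Languages** The TBoxes in Lemma 4.1 are sets of linear existential rules of arity at most two. Our lower bounds therefore also limit any extension of interaction width to linear rules, as long as it is bounded by the number of query atoms. The construction uses role inclusions and a TBox that grows with the input. The exact thresholds for DL-Lite$_{\mathsf{core}}$, and for a fixed TBox, remain open.

## References

Alon, N.; Yuster, R.; and Zwick, U. 1995. Color-coding. *J. ACM* 42(4).

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2025. Tractable responsibility measures for ontology-mediated query answering. In *Proc. KR*. arXiv:2507.23191.

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2026. How hard is it to decide if a fact is relevant to a query? In *Proc. KR*. Long version: arXiv:2604.22422.

Bienvenu, M.; Kikot, S.; Kontchakov, R.; Podolskii, V.; Ryzhikov, V.; and Zakharyaschev, M. 2017. The complexity of ontology-based data access with OWL 2 QL and bounded treewidth queries. In *Proc. PODS*. arXiv:1702.03358.

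Bouchitté, V., and Todinca, I. 2001. Treewidth and minimum fill-in: Grouping the minimal separators. *SIAM J. Comput.* 31(1).

Cai, L., and Juedes, D. 2003. On the existence of subexponential parameterized algorithms. *J. Comput. Syst. Sci.* 67(4).

Calvanese, D.; De Giacomo, G.; Lembo, D.; Lenzerini, M.; and Rosati, R. 2007. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. *J. Autom. Reason.* 39(3).

Ceylan, İ. İ.; Lukasiewicz, T.; Malizia, E.; and Vaicenavičius, A. 2019. Explanations for query answers under existential rules. In *Proc. IJCAI*.

Ceylan, İ. İ.; Lukasiewicz, T.; Malizia, E.; and Vaicenavičius, A. 2020. Explanations for ontology-mediated query answering in description logics. In *Proc. ECAI*.

Flum, J., and Grohe, M. 2006. *Parameterized Complexity Theory*. Springer.

Freuder, E. C. 1990. Complexity of k-tree structured constraint satisfaction problems. In *Proc. AAAI*.

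Kikot, S.; Kontchakov, R.; and Zakharyaschev, M. 2011. On (in)tractability of OBDA with OWL 2 QL. In *Proc. DL*.

Kikot, S.; Kontchakov, R.; and Zakharyaschev, M. 2012. Conjunctive query answering with OWL 2 QL. In *Proc. KR*.

Lutz, C.; Sabellek, L.; and Schulze, L. 2022. Ontology-mediated querying on databases of bounded cliquewidth. In *Proc. KR*. arXiv:2205.02190.

Molter, H. 2026. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080.

Papadimitriou, C. H., and Yannakakis, M. 1999. On the complexity of database queries. *J. Comput. Syst. Sci.* 58(3).

Robertson, N., and Seymour, P. D. 1986. Graph minors. V. Excluding a planar graph. *J. Comb. Theory B* 41(1).

Stockmeyer, L. J. 1976. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3(1).
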